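\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prefs}{\mathcal{P}}
\newcommand{\pst}{P^{\mathrm{stable}}}
\newcommand{\pfl}{P^{\mathrm{flexible}}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\sgn}{sgn}

\title{Nested Consensus Characterizes the Generic Profiles on Which
All Anonymous, Neutral and Monotone Ranking Rules Agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level-1 consensus and Flexible Consensus are conditions on a preference profile
under which different voting rules reach the same outcome. We ask for a
condition that is necessary as well as sufficient. Call a profile
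\emph{universally stable} if there is a ranking of the alternatives that no
anonymous, neutral and monotone ranking rule contradicts. We introduce
\emph{Nested Consensus}, a matching condition on the voters that is weaker than
Flexible Consensus and can be checked in polynomial time. It always implies
universal stability. Our main theorem is the converse, for every number
$K\geq3$ of alternatives and every generic profile, that is, every profile whose
majority margins are distinct. Genericity cannot be dropped.

We use this characterization to find the probability of universal stability
under impartial culture. When first the number of voters and then $K$ tend to
infinity, it is $K^{-(1/2+o(1))K!}$, whereas the probability of Flexible
Consensus is $K^{-(3/2+o(1))K!}$. On the logarithmic scale, therefore, Flexible
Consensus can be improved by a factor of three, and by no more, without giving
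up the agreement of all these rules.

\medskip
\noindent JEL classification number: D71

\noindent\textbf{Keywords}: domain restrictions, consensus, May's theorem,
monotonicity, impartial culture.
\end{abstract}

\section{Introduction}

Nitzan, Nitzan and Segal-Halevi \cite{NNS} introduced \emph{Flexible
Consensus}, a relaxation of the level-1 consensus of Mahajne, Nitzan and Volij
\cite{MNV}. It requires preferences closer to a central preference $\succ_0$ to
be at least as frequent as those farther away. Its appeal is that it spares
society a dispute over the voting rule. Whenever $a\succ_0b$:
\begin{itemize}
\item a weak majority prefers $a$ to $b$;
\item no scoring rule puts $b$ above $a$.
\end{itemize}
Their purpose was to make consensus more probable without losing its
consequences. We pursue this purpose to its end, and we let the dispute range
over \emph{all} ranking rules that are anonymous, neutral and monotone. A profile
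is \emph{universally stable} if none of these rules contradicts a certain
ranking $\succ_0$. Two questions arise:
\begin{enumerate}
\item Exactly which profiles are universally stable, and can they be recognized
efficiently?
\item How probable can a consensus condition be if it guarantees universal
stability?
\end{enumerate}

For two alternatives, the first question is settled by May's theorem
\cite{May}: the axioms always side with the majority. Extensions to more
alternatives add axioms in order to single out a particular rule
\cite{HOS,HP}. Work on justifying the outcome at a given profile also relies on
further axioms, such as reinforcement \cite{CE,PPPZ}. For symmetry and
monotonicity alone, the published results that we know of give sufficient
conditions. Chatterjee and Storcken \cite{CS} show that a broad class of rules
returns the mode of a unimodal profile. Closest to our work, Noothigattu et al.\
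\cite{Noo} show that all anonymous, neutral and monotone choice rules respect
\emph{swap dominance}. Here $a$ swap-dominates $b$ if every preference with $a$
above $b$ is at least as frequent as the one with $a$ and $b$ interchanged.
Flexible Consensus implies this inequality whenever $a\succ_0b$ \cite{NNS}.

The second question has been examined for narrower kinds of agreement under
impartial culture. With three alternatives, the probability that all scoring
rules, or these together with the Condorcet rules, have a common winner was
computed in \cite{GF,MTV}. With $K$ alternatives and many voters, the majority
relation is transitive with probability $\exp(-\Theta(K^{5/3}))$ \cite{Mossel}.
The probability of Flexible Consensus stays bounded away from zero for each
fixed $K$ \cite{NNS}. None of these results limits how far that condition could
be relaxed on its own scale.

We answer the first question for all \emph{generic} profiles, those whose
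majority margins are distinct. Consider two alternatives $a\succ_0b$ that are
consecutive in $\succ_0$. \emph{Nested Consensus} asks that every voter who
prefers $b$ be matched with a separate voter who prefers $a$. The two must order
the other alternatives in the same way, and the interval between $a$ and $b$ in
the second voter's ranking must contain that in the first. This condition is
sufficient for universal stability (Theorem~\ref{thm:suff}), by an extension of
the argument of \cite{Noo}. Our main result is that, for generic profiles, it is
also necessary (Theorem~\ref{thm:main}). Equivalently, it describes the generic
profiles at which May's three axioms alone determine the social ranking. The
work lies in constructing, whenever the condition fails, a dissenting rule that
is transitive, neutral and monotone on the whole domain. Nested Consensus can be
tested in time $O(K^2n\log(2n))$ for $n$ voters (Theorem~\ref{thm:alg}).

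We answer the second question to leading order in the exponent
(Theorem~\ref{thm:prob}). In a large impartial-culture electorate, universal
stability has probability $K^{-(1/2+o(1))K!}$, and Flexible Consensus has
probability $K^{-(3/2+o(1))K!}$. So Nested Consensus is far more probable than
Flexible Consensus when $K$ is large, and no condition with the same guarantee
has a larger limiting probability. Asking only for a common winner still gives a
probability of at most $\exp(-cK!/K^2)$ (Proposition~\ref{prop:winner}).

\section{Definitions}

There are $n$ voters and a set $A$ of $K\geq3$ alternatives. A \emph{preference}
is a strict total order on $A$, and $\prefs$ is the set of all preferences. The
position of $a$ in $\succ$ is $\pos_\succ(a)\in\{1,\dots,K\}$, where $1$ is best.
A \emph{profile} $\pi$ gives each voter a preference, and $\mu_\pi(\succ)$ counts
the voters with preference $\succ$. All our rules are \emph{anonymous}, meaning
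that they depend only on $\mu_\pi$. We therefore identify profiles with equal
frequencies.

A permutation $\sigma$ of $A$ acts on preferences, profiles and frequency vectors
by renaming the alternatives. A superscript $ab$, as in $\pi^{ab}$, denotes the
interchange of the names $a$ and $b$. When a preference $\succ_0$ is given, we
number the alternatives so that $a_1\succ_0\dots\succ_0a_K$.

The \emph{margin} $m_\pi(a,b)$ is the number of voters who prefer $a$ to $b$ minus
the number who prefer $b$ to $a$. In particular $m_\pi(a,a)=0$. The \emph{Borda
score} of $a$ is
\[
B_\pi(a)=\sum_{\succ\in\prefs}\mu_\pi(\succ)\Big(\frac{K+1}2-\pos_\succ(a)\Big).
\]
We omit the subscript $\pi$ when it is clear.

\begin{definition}
A profile is \emph{generic} if the $K(K-1)$ margins $m(a,b)$, $a\neq b$, are
distinct.
\end{definition}
Such profiles are also called uniquely weighted. Their margins are nonzero,
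because $m(b,a)=-m(a,b)$.

\begin{definition}[\cite{NNS}]
Let $d(\succ,\succ')$ count the pairs of alternatives on which $\succ$ and
$\succ'$ disagree. A profile exhibits \emph{Flexible Consensus around $\succ_0$}
if $\mu_\pi(\succ')>\mu_\pi(\succ)$ implies $d(\succ',\succ_0)\leq d(\succ,\succ_0)$.
\end{definition}

In a \emph{move}, one voter interchanges two adjacent alternatives, raising one
and lowering the other. A move \emph{favors $a$ against $b$} if it raises $a$ or
lowers $b$. Such a move increases $B(a)-B(b)$ by at least $1$, and its reverse
favors $b$ against $a$.

\begin{definition}
A \emph{ranking rule} $F$ assigns a complete and transitive relation on $A$ to
every $n$-voter profile. We write $aRb$ if $a$ is ranked at least as high as $b$,
and $aPb$ if it is ranked strictly higher. The rule is
\begin{itemize}
\item \emph{neutral} if $F(\sigma\pi)=\sigma F(\pi)$ for all $\sigma$ and $\pi$;
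\item \emph{monotone} if every move that favors $a$ against $b$ preserves $aPb$;
\item \emph{positively responsive} if every such move turns $aRb$ into $aPb$.
\end{itemize}
It is \emph{admissible} if it is anonymous, neutral and monotone.
\end{definition}

Monotonicity is a form of Arrow's positive association \cite{Arrow}, and positive
responsiveness is May's axiom \cite{May}. Reversing the move shows that a
monotone rule also preserves $aRb$. Every scoring rule is admissible. So are
Copeland's rule, the \emph{maximin} rule, which ranks by $\min_{c\neq a}m(a,c)$,
and the \emph{maximax} rule, which ranks by $\max_{c\neq a}m(a,c)$.

\begin{definition}
A profile $\pi$ is \emph{universally stable around $\succ_0$} if every admissible
rule has $aRb$ at $\pi$ whenever $a\succ_0b$.
\end{definition}

We also consider \emph{choice rules} $g$, which return a nonempty set of winners.
As in \cite{Noo}, $g$ is \emph{monotone} if $a\in g(\pi')\subseteq g(\pi)$
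whenever $a\in g(\pi)$ and $\pi'$ comes from $\pi$ by a move that raises $a$. The
top alternatives of an admissible ranking rule form an anonymous, neutral and
monotone choice rule.

\section{Nested Consensus}

Fix two alternatives $a,b$. If they occupy positions $p<q$ in a voter's
preference, in either order, we call $[p,q]$ the voter's \emph{span}.

\begin{definition}\label{def:nested}
Alternative $a$ \emph{encloses} $b$ in $\pi$ if there is an injection $\theta$
from the voters who prefer $b$ to $a$ into the voters who prefer $a$ to $b$ such
that, for each $v$ in its domain:
\begin{enumerate}
\item $v$ and $\theta(v)$ order $A\setminus\{a,b\}$ in the same way;
\item the span of $\theta(v)$ contains the span of $v$.
\end{enumerate}
The profile exhibits \emph{Nested Consensus around $\succ_0$} if $a_i$ encloses
$a_{i+1}$ for every $i<K$.
\end{definition}

Swap dominance is the special case in which matched voters have equal spans.

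\subsection{Sufficiency: agreement of all admissible rules}

Let $U$ be the set of profiles that can be reached from $\pi$ by zero or more
moves, each favoring $b$ against $a$. For $x\in\mathbb R^{\prefs}$, an order $\tau$
of $A\setminus\{a,b\}$ and a span $[p,q]$, put
\[
D_x(\tau,[p,q])=x(\succ)-x(\succ^{ab}),
\]
where $\succ$ has $a$ in position $p$, has $b$ in position $q$, and orders the
rest by $\tau$. A \emph{staircase} is a set of spans that contains, with each of
its members, every larger span.

\begin{lemma}\label{lem:equiv}
The following are equivalent:

(1) $a$ encloses $b$ in $\pi$.

(2) $\pi^{ab}$ can be reached from $\pi$ by moves that raise $b$, followed by
moves that lower $a$.

(3) $\pi^{ab}\in U$.

(4) $\sum_{I\in Y}D_{\mu_\pi}(\tau,I)\geq0$ for every $\tau$ and every staircase $Y$.

\noindent When they hold,
\begin{gather}
m(a,b)\geq0\quad\text{and}\quad m(a,z)\geq m(b,z)\ \text{ for all }z\notin\{a,b\},
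\label{eq:margins}\\
\|\mu_\pi-\mu_\pi^{ab}\|_1\leq4\big(B(a)-B(b)\big).\label{eq:borda}
\end{gather}
\end{lemma}

\begin{proof}
Assume (1). Let $v$ have span $[p',q']$ and let $\theta(v)$ have span
$[p,q]\supseteq[p',q']$. For voter $v$, raise $b$ to position $p$ and then lower
$a$ to position $q$. For voter $\theta(v)$, raise $b$ to $q'$ and then lower $a$
to $p'$. Each of the two now holds the other's original preference with $a$ and
$b$ interchanged. Any unmatched voter has $a$ at some position $p$ and $b$ at some
$q>p$. For this voter, raise $b$ to $p$ and then lower $a$ to $q$. Doing all the
raising first gives (2), and (2) implies (3).

Assume (3). There is a bijection $\theta$ of the voters such that the final
preference of $v$ is the original preference of $\theta(v)$ with $a,b$
interchanged. If $v$ initially prefers $b$ to $a$, the moves keep $b$ above $a$,
keep the order of the other alternatives, and can only enlarge the span of $v$.
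Restricting $\theta$ to these voters gives (1). The equivalence of (1) and (4) is
Hall's marriage theorem, applied to each $\tau$.

The moves in (3) never increase a margin $m(a,z)$, including $m(a,b)$. Comparing
$\pi$ with $\pi^{ab}$ gives \eqref{eq:margins}. Each move increases $B(b)-B(a)$ by
at least $1$, so there are at most $2(B_\pi(a)-B_\pi(b))$ moves. Each changes the
frequency vector by $2$ in $\ell_1$ norm, which gives \eqref{eq:borda}.
\end{proof}

\begin{theorem}\label{thm:suff}
Flexible Consensus around $\succ_0$ implies Nested Consensus around $\succ_0$. If
any profile $\pi$ exhibits Nested Consensus around $\succ_0$, then:

(1) $\pi$ is universally stable around $\succ_0$;

(2) $m(a,b)\geq0$ whenever $a\succ_0b$;

(3) $a_1$ is a winner under every anonymous, neutral and monotone choice rule.
\end{theorem}

The proof follows the switching arguments of \cite{MNV,NNS} and
\cite[Lemma~4.4]{Noo}.

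\begin{proof}
In a preference with $a_{i+1}$ above $a_i$, interchanging the two reduces the
distance to $\succ_0$ by one. Under Flexible Consensus it cannot reduce the
frequency. So $a_i$ swap-dominates, and hence encloses, $a_{i+1}$.

Now assume Nested Consensus, and let $a=a_i$ and $b=a_{i+1}$.

(1) Suppose an admissible rule has $bPa$ at $\pi$. By Lemma~\ref{lem:equiv} it has
$bPa$ at $\pi^{ab}$. By neutrality it has $aPb$ at $\pi$, a contradiction. Thus
$a_iRa_{i+1}$ for all $i$, and transitivity completes the proof.

(2) For $i<j$, \eqref{eq:margins} gives
$m(a_i,a_j)\geq\dots\geq m(a_{j-1},a_j)\geq0$.

(3) Suppose $b\in g(\pi)$. Let $\rho$ be the profile in Lemma~\ref{lem:equiv}(2)
after $b$ has been raised, so that $g(\rho)\subseteq g(\pi)$. By neutrality
$a\in g(\pi^{ab})$, and $\rho$ comes from $\pi^{ab}$ by raising $a$. Hence
$a\in g(\rho)\subseteq g(\pi)$. Starting from any winner and repeating this step,
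we reach $a_1$.
\end{proof}

\subsection{Necessity: constructing a rule that disagrees}

\begin{theorem}\label{thm:main}
Let $K\geq3$, let $\pi$ be a generic profile and let $\succ_0\in\prefs$. The
following are equivalent:

(1) $\pi$ exhibits Nested Consensus around $\succ_0$.

(2) $\pi$ is universally stable around $\succ_0$.

(3) Every anonymous, neutral and positively responsive ranking rule returns
exactly $\succ_0$ at $\pi$.
\end{theorem}

We prove the theorem through three lemmas. The first supplies admissible rules.
The second uses them to determine the majority relation of a universally stable
profile. The third reverses a consecutive pair for which the matching fails.

For $t\geq0$, let $G_t(\rho)$ be the digraph on $A$ with an arc $e\to f$ whenever
$m_\rho(e,f)>t$. The \emph{net degree} of an alternative is its out-degree minus
its in-degree.

\begin{lemma}\label{lem:tie}
Fix $t\geq0$ and pairwise non-isomorphic digraphs $\Gamma_1,\dots,\Gamma_r$ on $A$,
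where $r\geq0$. For each $j$, let $\Phi_j$ be an anonymous and monotone ranking
rule with $\Phi_j(\sigma\rho)=\sigma\Phi_j(\rho)$ for every automorphism $\sigma$
of $\Gamma_j$. Then some admissible rule ranks by net degree in $G_t(\rho)$ and
breaks ties by $\Phi_j(\rho)$ whenever $G_t(\rho)=\Gamma_j$.
\end{lemma}

\begin{proof}
If $G_t(\rho)=\sigma\Gamma_j$, break ties by $\sigma\Phi_j(\sigma^{-1}\rho)$. By
hypothesis this does not depend on the choice of $\sigma$. At all other profiles,
leave the ties unbroken. The rule is anonymous and neutral.

Suppose $ePf$, and make a move that favors $e$ against $f$. If the digraph
changes, the net degree of $e$ minus that of $f$ strictly increases, and so becomes
positive. If the digraph does not change, the same monotone tie-breaker applies
before and after. In both cases $ePf$ is preserved.
\end{proof}

\begin{lemma}\label{lem:majority}
Let $\pi$ be generic and universally stable around $\succ_0$. Then its largest
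margin is $m(a_1,a_K)$, and $m(a_i,a_j)>0$ for all $i<j$.
\end{lemma}

\begin{proof}
If $m(e,f)$ is the largest margin, then maximax ranks $e$ strictly first and
maximin ranks $f$ strictly last. This proves the first claim. We also have:
\begin{quote}
$(*)$ For every $t\geq0$, two alternatives with the same net degree in $G_t(\pi)$
lie in the same orbit of the automorphism group of $G_t(\pi)$.
\end{quote}
Otherwise, take the one that is worse in $\succ_0$. Use as tie-breaker in
Lemma~\ref{lem:tie} the constant rule that places its orbit above everything else.
The resulting rule contradicts $\succ_0$.

Suppose the tournament $G_0(\pi)$ has a repeated net degree, and let $O$ be the set
of all alternatives with that degree. By $(*)$, $O$ is an orbit. The tournament on
$O$ is therefore regular, and $|O|$ is odd and at least $3$. Take any admissible
rule for the alternative set $O$, apply it to the profile restricted to $O$, and
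tie all other alternatives at the bottom. This is a permitted tie-breaker for
$G_0(\pi)$ in Lemma~\ref{lem:tie}. Hence the restriction $\pi|_O$ is universally
stable around the restriction of $\succ_0$. It is also generic, so the first claim
and $(*)$ apply to it.

Let $t=m(e,f)$ be the smallest positive margin within $O$. Then $G_t(\pi|_O)$ is a
regular tournament with the arc $e\to f$ deleted. In it, $f$ has net degree $1$,
$e$ has net degree $-1$, and all others have net degree $0$.

\emph{Case 1: $|O|\geq5$.} In this digraph $f$ has both an in-neighbor and an
out-neighbor of net degree $0$. Every automorphism fixes $f$, so these two lie in
different orbits, contrary to $(*)$.

\emph{Case 2: $|O|=3$.} Ranking by net degree is admissible, so $f$ is the best and
$e$ the worst member of $O$ in $\succ_0$. By the first claim, $m(f,e)$ is the
largest margin within $O$. But $m(f,e)<0$.

So the net degrees in $G_0(\pi)$ are distinct, and this tournament is transitive.
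Its order is the strict ranking returned by an admissible rule, and must be
$\succ_0$.
\end{proof}

Say that an alternative $c\notin\{a,b\}$ \emph{separates} the pair $(a,b)$ if
\[
m_\pi(a,z)>m_\pi(c,z)>m_\pi(b,z)\qquad\text{for all }z\notin\{a,b,c\}.
\]
Below, statements about $a_0$ or $a_{K+1}$, which do not exist, are to be omitted.

\begin{lemma}\label{lem:flip}
Let $K\geq4$, and let $\pi$ be generic with $m_\pi(a_j,a_k)>0$ for all $j<k$. Put
$a=a_i$ and $b=a_{i+1}$. Suppose that $a$ does not enclose $b$, and that neither
$a_{i-1}$ nor $a_{i+2}$ separates $(a,b)$. Then some admissible rule has $bPa$ at
$\pi$.
\end{lemma}

\begin{proof}
Let $U$ be as in Lemma~\ref{lem:equiv}. The desired rule must have $bPa$ throughout
$U$. We first build a rule $F_0$ under which, wherever this fails on $U$, nothing
stands between $a$ and $b$. We then correct $F_0$.

\medskip\noindent\emph{Step I: the majority digraphs on $U$.}
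Let $\rho\in U$. Compared with $\pi$, the margins $m(a,\cdot)$ have weakly
decreased, the margins $m(b,\cdot)$ have weakly increased, and the margins within
$A\setminus\{a,b\}$ are unchanged. So $G_0(\rho)$ is determined by the following
numbers, all in $\{0,1,2\}$:
\begin{align*}
\beta_j&=1+\sgn m_\rho(b,a_j)\quad(j<i),\\
\alpha_j&=1-\sgn m_\rho(a,a_j)\quad(j>i+1),\\
\kappa&=1-\sgn m_\rho(a,b).
\end{align*}
Write $\alpha=\sum\alpha_j$, $\beta=\sum\beta_j$ and $s_0=K+1-2i$. The net degrees
in $G_0(\rho)$ are
\begin{align*}
s(a)&=s_0-\alpha-\kappa, & s(a_j)&=s_0+2(i-j)-\beta_j\quad(j<i),\\
s(b)&=s_0-2+\beta+\kappa, & s(a_j)&=s_0-2(j-i)+\alpha_j\quad(j>i+1).
\end{align*}
Suppose $s(a)\geq s(b)$, that is, $\alpha+\beta+2\kappa\leq2$. For $j<i$ we have
$s(a_j)\geq s_0\geq s(a)$. Equality requires $j=i-1$ and $\beta_{i-1}=2$, and then
all the other numbers vanish. Likewise $s(a_j)\leq s(b)$ for $j>i+1$, with equality
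only if $j=i+2$, $\alpha_{i+2}=2$ and all the other numbers vanish. This leaves
three cases:
\begin{itemize}
\item[$(0)$] $s(a_j)>s(a)\geq s(b)>s(a_k)$ for all $j<i$ and $k>i+1$.
\item[$(+)$] $G_0(\rho)=\Gamma^+$, the tournament $G_0(\pi)$ with the arc between
$a_{i-1}$ and $b$ reversed. The only tie in net degree is among $a_{i-1},a,b$.
\item[$(-)$] $G_0(\rho)=\Gamma^-$, the tournament $G_0(\pi)$ with the arc between
$a$ and $a_{i+2}$ reversed. The only tie is among $a,b,a_{i+2}$.
\end{itemize}
List the net degrees in decreasing order. Entries $i-1$ and $i$ are equal only in
case $(+)$, and entries $i+1$ and $i+2$ are equal only in case $(-)$. So the
isomorphism type of $G_0(\rho)$ tells the three cases apart.

\medskip\noindent\emph{Step II: the rule $F_0$.}
Consider $\Gamma^+$ and $c=a_{i-1}$. Since $c$ does not separate $(a,b)$ and $\pi$
is generic, there is $z\notin\{a,b,c\}$ with
\begin{equation}\label{eq:witness}
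m_\pi(c,z)>m_\pi(a,z)\qquad\text{or}\qquad m_\pi(b,z)>m_\pi(c,z).
\end{equation}
Fix such a $z$ and one of the two inequalities that it satisfies. That inequality
remains true throughout $U$. Ranking the alternatives by $m(\cdot,z)$ is anonymous
and monotone. It commutes with the automorphisms of $\Gamma^+$, which fix $z$
because no other alternative has its net degree. Use it as the tie-breaker for
$\Gamma^+$, and do the same for $\Gamma^-$ with $c=a_{i+2}$. Lemma~\ref{lem:tie}
with $t=0$ gives an admissible rule $F_0$, whose relations we denote by $R_0$ and
$P_0$.

Call two alternatives a \emph{block} if each other alternative is ranked strictly
above both or strictly below both. The \emph{depth} of a block is the number of
alternatives above it. We claim:
\begin{quote}
$(**)$ If $\rho\in U$ and $aR_0b$ at $\rho$, then $\{a,b\}$ is a block of
$F_0(\rho)$, and its depth depends only on the isomorphism type of $G_0(\rho)$.
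\end{quote}
Indeed, $aR_0b$ implies $s(a)\geq s(b)$. In case $(0)$ the pair is a block of depth
$i-1$. In cases $(+)$ and $(-)$ only the place of $c$ is in question. If we fixed
the first inequality of \eqref{eq:witness}, then always $cP_0a$. If we fixed the
second, then always $bP_0c$. This proves $(**)$.

\medskip\noindent\emph{Step III: marked pairs.}
Call an ordered pair $(e,f)$ \emph{marked} at a profile $\rho$ if
$\rho\in\sigma U$ for some permutation with $\sigma(b)=e$ and $\sigma(a)=f$. By the
definition of $U$, a marked pair $(e,f)$ stays marked after any move that favors
$e$ against $f$.

The pairs $(e,f)$ and $(f,e)$ are never both marked. If they were, after renaming
we would have $\rho\in U\cap\sigma U$ for some $\sigma$ that interchanges $a$ and
$b$. On $A\setminus\{a,b\}$, both $\rho$ and $\sigma^{-1}\rho$ have the same
transitive majority tournament as $\pi$. So $\sigma$ fixes every other
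alternative, and $\rho,\rho^{ab}\in U$. Take a sequence of moves from $\pi$ to
$\rho^{ab}$ that favor $b$ against $a$, interchange the names $a$ and $b$, and run
it backwards. We obtain a sequence from $\rho$ to $\pi^{ab}$ whose moves again
favor $b$ against $a$. Hence $\pi^{ab}\in U$, and $a$ encloses $b$ by
Lemma~\ref{lem:equiv}. This contradicts the hypothesis.

\medskip\noindent\emph{Step IV: the correction.}
Call a marked pair $(e,f)$ \emph{violated} at $\rho$ if $fR_0e$. By $(**)$ and the
neutrality of $F_0$, all pairs violated at $\rho$ are blocks of $F_0(\rho)$ of the
same depth. They therefore coincide as sets. By Step III, at most one ordered pair
is violated.

If $(e,f)$ is violated, obtain $F(\rho)$ from $F_0(\rho)$ by placing $e$ strictly
above $f$ inside their block. If no pair is violated, let $F(\rho)=F_0(\rho)$. The
result is complete and transitive, and no other comparison has changed. Thus, for
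all $e\neq f$,
\[
ePf\quad\Longleftrightarrow\quad
(e,f)\text{ is marked},\ \text{ or }\ \big[\,eP_0f\text{ and }(f,e)\text{ is not marked}\,\big].
\]
The rule $F$ is anonymous and neutral. A move that favors $e$ against $f$ keeps
$(e,f)$ marked and preserves $eP_0f$. It also keeps $(f,e)$ unmarked, because the
reverse move favors $f$ against $e$. So $F$ is monotone. Finally, $(b,a)$ is marked
at $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1)$\Rightarrow$(3). Let $a=a_i$ and $b=a_{i+1}$. Since $m(a,b)\neq0$, the sequence
from $\pi$ to $\pi^{ab}$ in Lemma~\ref{lem:equiv} has at least one move. If $bRa$
held at $\pi$, then $bPa$ would hold at $\pi^{ab}$, and hence $aPb$ at $\pi$, which
is impossible. So $a_iPa_{i+1}$ for all $i$.

(3)$\Rightarrow$(2). Take an admissible rule and break its ties by Borda scores.
The new rule is anonymous, neutral and positively responsive, and it keeps every
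strict comparison of the old one. It returns $\succ_0$, so the old rule does not
contradict $\succ_0$.

(2)$\Rightarrow$(1) for $K\geq4$. By Lemmas~\ref{lem:majority} and~\ref{lem:flip},
for every $i$, either $a_i$ encloses $a_{i+1}$, or one of $a_{i-1},a_{i+2}$
separates $(a_i,a_{i+1})$. We rule out separation.

Suppose $a_{i-1}$ separates $(a_i,a_{i+1})$, with $i$ as small as possible. Choose
$z\notin\{a_{i-1},a_i,a_{i+1}\}$, so that $m(a_i,z)>m(a_{i-1},z)$. By minimality,
either $a_{i-1}$ encloses $a_i$, or $a_{i+1}$ separates $(a_{i-1},a_i)$. Both give
$m(a_{i-1},z)\geq m(a_i,z)$, the first by \eqref{eq:margins}. This is a
contradiction.

Suppose now that $a_{i+2}$ separates $(a_i,a_{i+1})$, with $i$ as large as possible.
Choose $z\notin\{a_i,a_{i+1},a_{i+2}\}$, so that $m(a_{i+2},z)>m(a_{i+1},z)$. By
maximality and the previous paragraph, $a_{i+1}$ encloses $a_{i+2}$. This
contradicts \eqref{eq:margins}.

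(2)$\Rightarrow$(1) for $K=3$. Let $(a,b)$ be $(a_1,a_2)$ or $(a_2,a_3)$, and let
$c$ be the third alternative. There are four nonempty staircases. The corresponding
sums in Lemma~\ref{lem:equiv}(4) are the lead of $a$ over $b$ under the scoring
vector $(1,0,0)$, its lead under $(1,1,0)$, the margin $m(a,b)$, and
$\frac12\big(m(a,c)-m(b,c)\big)$. The first two are nonnegative because scoring
rules are admissible, and the third by Lemma~\ref{lem:majority}. Twice the fourth
equals $m(a_1,a_3)-m(a_2,a_3)$ for the first pair and $m(a_1,a_3)-m(a_1,a_2)$ for
the second. Both are positive by Lemma~\ref{lem:majority}.
\end{proof}

Adding the Pareto axiom in (3) would change nothing. If all voters prefer $a$ to
$b$, then $a$ encloses $b$, and the proof of (1)$\Rightarrow$(3) gives $aPb$.

Two examples mark the limits of the theorem. First, universal stability demands more
than the agreement of majority and scoring rules. Let the preferences $abc$, $bac$,
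$bca$, $cab$ have frequencies $5,3,1,2$. The majority relation and all nonconstant
scoring rules give $abc$. Yet the voter with $bca$ has no partner, so $a$ does not
enclose $b$. Accordingly, $m(a,b)=3$, $m(a,c)=5$ and $m(b,c)=7$, and maximax ranks
$b$ first.

Second, genericity is needed. Give each of $abc$, $bca$, $cab$ frequency $3$. By
symmetry, every admissible rule ties all three alternatives. Now change one $cab$
to $acb$. This move favors $a$ against $b$ and $b$ against $c$, so the new profile
is universally stable around $abc$. But $m(c,a)=1$, so by Theorem~\ref{thm:suff}(2)
it has no Nested Consensus around $abc$.

\section{Algorithm for Detecting Nested Consensus}

Algorithm~\ref{alg:nested} finds a single candidate for $\succ_0$ and solves $K-1$
matching problems. For these it uses the standard greedy method for matching points
in the plane by dominance (see, e.g., \cite{KLM}).

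\begin{algorithm}[ht]
\caption{Detection of Nested Consensus}\label{alg:nested}
INPUT: A profile $\pi$ with $n$ voters and $K$ alternatives.

\smallskip
OUTPUT: A preference around which $\pi$ exhibits Nested Consensus, or ``none''.

\smallskip
ALGORITHM:
\begin{enumerate}
\item Number the alternatives $a_1,\dots,a_K$ by decreasing Borda score, breaking
ties arbitrarily.
\item For $i=1,\dots,K-1$, group the voters by their order of
$A\setminus\{a_i,a_{i+1}\}$. In each group, start with an empty multiset $S$. Scan
the voters by increasing left end $p$ of their span $[p,q]$, taking first, for
equal $p$, those who prefer $a_i$ to $a_{i+1}$.
\begin{enumerate}
\item If the voter prefers $a_i$, insert $q$ into $S$.
\item Otherwise, delete from $S$ its smallest element that is at least $q$. If there
is no such element, return ``none''.
\end{enumerate}
\item Return $a_1\succ_0\dots\succ_0a_K$.
\end{enumerate}
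\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:nested} decides whether a profile exhibits Nested Consensus in
time $O(K^2n\log(2n))$. For a generic profile, it therefore decides universal
stability.
\end{theorem}

\begin{proof}
Suppose there is Nested Consensus around some preference. By \eqref{eq:borda}, the
Borda scores weakly decrease along it, and interchanging two consecutive
alternatives with equal scores leaves $\pi$ unchanged. These interchanges generate
all permutations that preserve the scores. So there is Nested Consensus around
every order that Step~1 can produce.

If the scan of a group succeeds, it has built the required injection on that group.
Conversely, suppose a valid injection agrees with the scan on all voters matched
before $v$, and assigns $u'$ to $v$. Then $u'$ is available when $v$ is scanned, so
the scan selects some $u$ whose right end is at most that of $u'$. If the injection
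does not use $u$, replace $u'$ by $u$. If it assigns $u$ to a later voter $v'$,
exchange the two partners. This is valid, because the left end of $u'$ is at most
that of $v$, hence of $v'$, and the right end of $u'$ is at least that of $u$. By
induction the scan succeeds.

For each $i$, sorting the voters takes $O(n\log(2n))$ comparisons of cost $O(K)$.
With $S$ stored in a balanced search tree, the scans take time $O(n\log(2n))$.
Step~1 takes time $O(Kn+K\log K)$.
\end{proof}

\section{Probability of Nested Consensus}

Under \emph{impartial culture}, the voters draw their preferences independently and
uniformly. Let $\pst(K)$ and $\pfl(K)$ be the limits, as $n\to\infty$, of the
probabilities of universal stability and of Flexible Consensus around some
preference.

\begin{theorem}\label{thm:prob}
Both limits exist, and $\pst(K)$ is also the limiting probability of Nested
Consensus. As $K\to\infty$,
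\begin{align*}
\ln\pst(K)&=-\tfrac12\,K!\ln K+O(K!\ln\ln K),\\
\ln\pfl(K)&=-\tfrac32\,K!\ln K+O(K!).
\end{align*}
In particular, $\pst(K)=\pfl(K)^{1/3+o(1)}$.
\end{theorem}

The estimate of $\pfl$ starts from a formula of \cite{NNS} and is given in
Appendix~\ref{app:flex}. Here we treat $\pst$.

Write $M=K!$. Let $X$ be a standard Gaussian vector in $\mathbb R^{\prefs}$, with
law $\gamma$. Fix $\succ_0$, and let $C$ be the cone of all
$x\in\mathbb R^{\prefs}$ such that
\begin{equation}\label{eq:cone}
\sum_{I\in Y}D_x(\tau,I)\geq0
\end{equation}
for every pair $(a,b)=(a_i,a_{i+1})$, every $\tau$ and every nonempty staircase $Y$.
By Lemma~\ref{lem:equiv}, Nested Consensus around $\succ_0$ means $\mu_\pi\in C$.

By the central limit theorem, $(\mu_\pi-n/M)/\sqrt{n/M}$ converges in law to $X$
minus the average of its coordinates. The linear forms in \eqref{eq:cone} are
nonzero and vanish on constant vectors. Hence $\Pr[\mu_\pi\in C]\to\gamma(C)$. The
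difference of two margins is also a form of this kind, so $\pi$ is generic with
probability tending to $1$. A generic profile is universally stable around at most
one preference. Theorem~\ref{thm:main} now gives the existence of $\pst(K)$, its
equality with the limiting probability of Nested Consensus, and
\[
\pst(K)=M\,\gamma(C).
\]
It remains to show that $\ln\gamma(C)=-\frac12M\ln K+O(M\ln\ln K)$. We assume that
$K$ is large.

\subsection{Upper bound}

Inequality \eqref{eq:borda} forces the profile to be nearly symmetric in any two
consecutive alternatives whose Borda scores are close. We show that there are
several such pairs, and that this much symmetry is improbable.

Define $B_x$ by putting $x$ in place of $\mu_\pi$ in the Borda score. Then
\eqref{eq:borda} holds for every $x\in C$ and every consecutive pair. For rational
$x$ this follows by scaling and adding a constant vector, and rational points are
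dense in $C$.

The coefficient vectors of the $K$ linear forms $x\mapsto B_x(a)$ have Gram matrix
$M\frac{K(K+1)}{12}(\mathrm{Id}-J/K)$, where $J$ is the all-ones matrix. Hence
$\sum_aB_x(a)^2\leq K^2M\|x\|_2^2$. Also, since
$\mathbb E\,e^{\|X\|_2^2/4}=2^{M/2}$,
\begin{equation}\label{eq:norm}
\Pr\big[\|X\|_2^2>4M\ln K\big]\leq2^{M/2}K^{-M}.
\end{equation}

Let $x\in C$ with $\|x\|_2^2\leq4M\ln K$. The sequence $B_x(a_j)$ is weakly
decreasing. If $K/4\leq j\leq3K/4$, at least $K/4$ of its terms are at least as
large in absolute value as the $j$th. Therefore $|B_x(a_j)|\leq4M\sqrt{K\ln K}$.
This range of indices contains at least $K/5$ disjoint consecutive pairs, whose
score gaps add up to at most $8M\sqrt{K\ln K}$. Put $r=\lceil\log_2\ln K\rceil$. The
$r$ smallest of these gaps add up to at most $40rM\sqrt{(\ln K)/K}$.

Let $\sigma_1,\dots,\sigma_r$ be the corresponding disjoint transpositions, and let
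$\Pi=\prod_j(\mathrm{Id}+\sigma_j)/2$ be the average over the group they generate.
Each factor is a contraction in $\ell_1$. By \eqref{eq:borda},
\[
\|x-\Pi x\|_1\leq\frac12\sum_{j=1}^r\|x-\sigma_jx\|_1\leq\varepsilon M,
\qquad\text{where }\varepsilon=80r\sqrt{\frac{\ln K}{K}}.
\]

Now fix one of the at most $K^r$ possible choices of transpositions. Their group
splits $\prefs$ into $M/\ell$ orbits of size $\ell=2^r\geq\ln K$, and the parts of
$X-\Pi X$ on different orbits are independent. On one orbit, any $\ell-1$
coordinates of $X-\Pi X$ have a covariance matrix of determinant $1/\ell$. Their
density is thus at most $\sqrt\ell\,(2\pi)^{-(\ell-1)/2}$. Since
$\int e^{-|y|/\varepsilon}dy=2\varepsilon$, Markov's inequality gives
\[
\Pr\big[\|X-\Pi X\|_1\leq\varepsilon M\big]
\leq e^M\,\mathbb E\,e^{-\|X-\Pi X\|_1/\varepsilon}
\leq e^M\big(\sqrt\ell\,\varepsilon^{\ell-1}\big)^{M/\ell}
\leq e^{2M}\varepsilon^{M(1-1/\ell)}.
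\]
Together with \eqref{eq:norm},
\[
\gamma(C)\leq2^{M/2}K^{-M}+K^re^{2M}\varepsilon^{M(1-1/\ell)}
=\exp\big(-\tfrac12M\ln K+O(M\ln\ln K)\big).
\]

\subsection{Lower bound}

We find a vector that lies well inside $C$, and add noise to it. Give the span
$[p,q]$ the weight
\[
w(p,q)=\frac1{\sqrt{p\,(K+1-q)}},
\]
and let $w(Y)$ be the total weight of a set $Y$ of spans. A \emph{rectangle} is a set
of spans $[p,q]$ in which $p$ and $q$ range over two integer intervals, the first
lying entirely to the left of the second. The following lemma is proved in
Appendix~\ref{app:stairs}.

\begin{lemma}\label{lem:stairs}
Every staircase $Y$ has a partition into rectangles $Q$ with
$\sum_Q\sqrt{|Q|}\leq2(1+\log_2K)\,w(Y)$.
\end{lemma}

For $p<q$, let $\eta_{pq}(\succ)=1$ if $\succ_0$ prefers the alternative in position
$p$ of $\succ$ to the one in position $q$, and let $\eta_{pq}(\succ)=-1$ otherwise.
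Define
\[
h(\succ)=\sum_{p<q}w(p,q)\,\eta_{pq}(\succ).
\]
If $a_i$ and $a_{i+1}$ occupy positions $p$ and $q$, interchanging them changes
$\eta_{pq}$ and no other sign. So for each consecutive pair,
\begin{equation}\label{eq:h}
D_h(\tau,[p,q])=2w(p,q).
\end{equation}
For a uniformly random preference, signs with disjoint pairs of indices are
independent and have mean zero. The spans with an endpoint at $k$ have total weight
at most $2\sqrt{K/k}+2\sqrt{K/(K+1-k)}$. Consequently,
\begin{equation}\label{eq:hnorm}
\frac{\|h\|_2^2}M\leq\sum_{k=1}^K\Big(2\sqrt{\tfrac Kk}+2\sqrt{\tfrac K{K+1-k}}\Big)^2
\leq16K(1+\ln K).
\end{equation}

Put $\lambda=4\sqrt{\ln K}$. Let $E$ be the set of all $x$ such that
\[
\Big|\sum_{I\in Q}D_x(\tau,I)\Big|\leq\lambda\sqrt{|Q|}
\]
for every consecutive pair, every $\tau$ and every rectangle $Q$. There are at most
$(K-1)(K-2)!\,K^4=MK^3$ constraints. For $x=X$, the sum is a centered Gaussian with
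variance $2|Q|$, so each constraint fails with probability at most
$e^{-\lambda^2/4}=K^{-4}$. \v{S}id\'ak's inequality \cite{Sidak} states that
$\Pr[\,|Z_j|\leq t_j\text{ for all }j\,]\geq\prod_j\Pr[\,|Z_j|\leq t_j\,]$ for every
centered Gaussian vector $(Z_j)$. Hence
\[
\gamma(E)\geq(1-K^{-4})^{MK^3}\geq e^{-M}.
\]

Let $\Lambda=\lambda(1+\log_2K)$. For $x\in E$, Lemma~\ref{lem:stairs} gives
$|\sum_{I\in Y}D_x(\tau,I)|\leq2\Lambda w(Y)$. With \eqref{eq:h}, this shows that
$\Lambda h+E\subseteq C$. Since $C$ is a cone, it also contains
$\delta\Lambda h+\delta E$, where
\[
\delta=\frac1{4\Lambda\sqrt{K(1+\ln K)}}=\Theta\big(K^{-1/2}(\ln K)^{-2}\big).
\]
By \eqref{eq:hnorm}, $\|\delta\Lambda h\|_2^2\leq M$. For a set $S$ symmetric about
the origin, Jensen's inequality gives $\gamma(y+S)\geq e^{-\|y\|_2^2/2}\gamma(S)$.
Since $\delta\leq1$, a change of variables gives
$\gamma(\delta E)\geq\delta^M\gamma(E)$. Therefore
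\[
\gamma(C)\geq e^{-3M/2}\delta^M=\exp\big(-\tfrac12M\ln K-O(M\ln\ln K)\big).
\]
Together with Appendix~\ref{app:flex}, this proves Theorem~\ref{thm:prob}.\qed

\subsection{Agreement on the winner only}

Agreement remains extremely rare if we ask only about first place.

\begin{proposition}\label{prop:winner}
There is a constant $c>0$ with the following property for all large $K$. Under
impartial culture, the probability that some alternative is ranked first, possibly
with ties, by every admissible rule has upper limit at most $\exp(-cK!/K^2)$ as
$n\to\infty$.
\end{proposition}

\begin{proof}
Let $a$ be such an alternative at $\pi$, and take $b\neq a$. For a profile $\rho$ and
an alternative $z$, let $\Delta(\rho,z)$ be the least number of moves from $\rho$ to a
profile $\sigma\pi$ with $\sigma(b)=z$. Rank the alternatives by
$B_\rho(z)-\Delta(\rho,z)/2$. This rule is anonymous and neutral. It is monotone,
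because a move changes each $\Delta(\rho,z)$ by at most $1$ and increases the relevant
difference of Borda scores by at least $1$.

We have $\Delta(\pi,b)=0$ and $aRb$ at $\pi$, so $\Delta(\pi,a)\leq2(B(a)-B(b))$. Hence
some $\sigma\neq\mathrm{id}$ satisfies
\[
\|\mu_\pi-\sigma\mu_\pi\|_1\leq4\big(B(a)-B(b)\big).
\]
For fixed $a,b,\sigma$, this inequality defines a closed cone that is invariant under
adding constants. The upper limit of its probability is thus at most its probability
for $X$.

The permutation $\sigma$ fixes no preference, so there are at least $M/3$ disjoint
pairs $\{\succ,\sigma{\succ}\}$. Thus $\|X-\sigma X\|_1$ is at least a sum of
$\lceil M/3\rceil$ independent absolute values of centered Gaussians of variance $2$,
each with mean greater than $1$. By Chernoff's bound it is below $M/4$ with probability
$e^{-\Omega(M)}$. The centered Gaussian $B_X(a)-B_X(b)$ has variance at most $K^2M$, so
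it is at least $M/16$ with probability at most $\exp(-M/(512K^2))$. A union bound over
the at most $K^2M$ choices of $a,b,\sigma$ completes the proof.
\end{proof}

\section{Conclusion}

For generic profiles, Nested Consensus is the weakest condition under which all
anonymous, neutral and monotone ranking rules agree. It replaces a statement about all
such rules by $K-1$ matching problems, and so makes that statement easy to test and
possible to estimate. In large impartial-culture electorates with many alternatives,
its probability is, up to lower-order terms in the exponent, the cube root of the
probability of Flexible Consensus. A more probable notion of consensus must settle for
a smaller family of rules or for a weaker kind of agreement.

We have not characterized universal stability for profiles with tied margins, or
agreement on the winner alone. For the latter, Theorem~\ref{thm:prob} and
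Proposition~\ref{prop:winner} determine the logarithm of the probability only up to a
factor polynomial in $K$.

\appendix
\section*{APPENDICES}

\section{Partitioning a staircase into rectangles}\label{app:stairs}

This appendix proves Lemma~\ref{lem:stairs}.

\begin{proof}
Represent the span $[p,q]$ by the cell in row $u=p$ and column $v=K+1-q$. Its weight is
$(uv)^{-1/2}$. A staircase becomes a Young diagram: row $u$ consists of columns
$1,\dots,L_u$, where $K>L_1\geq L_2\geq\cdots$.

Cut each row according to the binary expansion of its length, with the longest piece
first. Row $u$ has a piece of length $2^j$ exactly when $k=\lfloor L_u/2^j\rfloor$ is
odd. This piece occupies the columns in $((k-1)2^j,k2^j]$. The pieces with the same $j$
and $k$ form a rectangle, and these rectangles partition $Y$.

Fix $j$, and let $r_k$ be the number of rows of length at least $k2^j$. The rectangle
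with index $k$ has $2^j(r_k-r_{k+1})$ cells. For each integer $l\geq0$, the
Cauchy--Schwarz inequality and the monotonicity of $r_k$ give
\[
\sum_{2^l\leq k<2^{l+1}}\sqrt{r_k-r_{k+1}}\ \leq\ \sqrt{2^l\,r_{2^l}}
\ \leq\ 2\sum_{2^{l-1}<k\leq2^l}\sqrt{r_k/k}.
\]
Summing over $l$, the rectangles of width $2^j$ contribute at most
$2\sum_{k\geq1}\sqrt{2^jr_k/k}$ to $\sum_Q\sqrt{|Q|}$.

On the other hand, for each $k$ the diagram contains all cells in rows $1,\dots,r_k$ and
columns $((k-1)2^j,k2^j]$. These sets are disjoint, and the $k$th has weight at least
$\sqrt{2^jr_k/k}$. So each $j$ contributes at most $2w(Y)$. There are at most
$1+\log_2K$ values of $j$.
\end{proof}

\section{The probability of Flexible Consensus with many alternatives}\label{app:flex}

This appendix proves the statements about $\pfl$ in Theorem~\ref{thm:prob}.

\begin{proof}
Let $T_j$ be the number of preferences at distance $j$ from a fixed one. As
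$n\to\infty$, the $M$ frequencies are distinct with probability tending to $1$, and all
their strict orders are equally likely. As counted in \cite{NNS}, exactly
$\prod_jT_j!$ orders give Flexible Consensus around a given preference, which must be
the most frequent one. So the limit exists, and by Stirling's formula
\[
\ln\pfl(K)=\ln\frac{M\prod_jT_j!}{M!}=-M\mathcal H+O(K^2\ln M),
\]
where $\mathcal H=-\sum_jp_j\ln p_j$ and $p_j=T_j/M$. We show that
$\mathcal H=\frac32\ln K+O(1)$.

The numbers $p_j$ give the distribution of the number $Z$ of inversions of a random
permutation. This is a sum of independent variables, uniform on $\{0,\dots,k-1\}$ for
$k=1,\dots,K$. Its variance is at most $K^3$. Compare it with the distribution on the
integers proportional to $\exp(-|j-\mathbb EZ|/K^{3/2})$. Gibbs' inequality gives
$\mathcal H\leq\frac32\ln K+O(1)$.

For the other direction, let $k\geq2$ and $|\vartheta|\leq\pi$. The characteristic
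function of the $k$th summand has modulus
$|\sin(k\vartheta/2)/(k\sin(\vartheta/2))|$. This is at most $1/2$ when
$|\vartheta|\geq2\pi/k$. Otherwise it is at most $1-k^2\vartheta^2/(4\pi^2)$, by the
product formula for the sine. Using the summands with $k\geq K/2$, Fourier inversion
gives, for an absolute constant $c>0$,
\[
\max_jp_j\leq\frac1{2\pi}\int_{-\pi}^{\pi}
\exp\big(-cK\min\{K^2\vartheta^2,1\}\big)\,d\vartheta=O(K^{-3/2}).
\]
Hence $\mathcal H\geq-\ln\max_jp_j\geq\frac32\ln K-O(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arrow}
Arrow, K.~J. (1951). \emph{Social Choice and Individual Values}. Wiley.

\bibitem{CE}
Cailloux, O. and Endriss, U. (2016). Arguing about voting rules. In
\emph{Proceedings of AAMAS 2016}.

\bibitem{CS}
Chatterjee, S. and Storcken, T. (2020). Frequency based analysis of collective
aggregation rules. \emph{Journal of Mathematical Economics}, 87:56--66.

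\bibitem{GF}
Gehrlein, W.~V. and Fishburn, P.~C. (1983). Scoring rule sensitivity to weight
selection. \emph{Public Choice}, 40:249--261.

\bibitem{HP}
Holliday, W.~H. and Pacuit, E. (2023). An extension of May's Theorem to three
alternatives: axiomatizing Minimax voting. arXiv preprint.

\bibitem{HOS}
Horan, S., Osborne, M.~J., and Sanver, M.~R. (2019). Positively responsive collective
choice rules and majority rule: a generalization of May's theorem to many alternatives.
\emph{International Economic Review}, 60:1489--1504.

\bibitem{KLM}
Karp, R.~M., Luby, M., and Marchetti-Spaccamela, A. (1984). A probabilistic analysis of
multidimensional bin packing problems. In \emph{Proceedings of STOC 1984}.

\bibitem{MNV}
Mahajne, M., Nitzan, S., and Volij, O. (2015). Level $r$ consensus and stable social
choice. \emph{Social Choice and Welfare}, 45:805--817.

\bibitem{May}
May, K.~O. (1952). A set of independent necessary and sufficient conditions for simple
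majority decision. \emph{Econometrica}, 20:680--684.

\bibitem{MTV}
Merlin, V., Tataru, M., and Valognes, F. (2000). On the probability that all decision
rules select the same winner. \emph{Journal of Mathematical Economics}, 33:183--207.

\bibitem{Mossel}
Mossel, E. (2010). Gaussian bounds for noise correlation of functions.
\emph{Geometric and Functional Analysis}, 19:1713--1756.

\bibitem{NNS}
Nitzan, M., Nitzan, S., and Segal-Halevi, E. (2017). Flexible level-1 consensus ensuring
stable social choice: analysis and algorithms. arXiv:1704.06037.

\bibitem{Noo}
Noothigattu, R., Gaikwad, S.~S., Awad, E., Dsouza, S., Rahwan, I., Ravikumar, P., and
Procaccia, A.~D. (2018). A voting-based system for ethical decision making. In
\emph{Proceedings of AAAI 2018}. Full version: arXiv:1709.06692.

\bibitem{PPPZ}
Peters, D., Procaccia, A.~D., Psomas, A., and Zhou, Z. (2020). Explainable voting. In
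\emph{Advances in Neural Information Processing Systems 33}.

\bibitem{Sidak}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate
normal distributions. \emph{Journal of the American Statistical Association},
62:626--633.

\end{thebibliography}
\end{document}
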